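# Byzantine-Robust Federated RAG under Partial Alignment via Polling and Transcript Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated retrieval-augmented generation (RAG), nodes with private documents score candidate answers. A hub turns the scores into a set that should contain the correct answer with a chosen probability. Some nodes may be Byzantine and report anything. A recent method tolerates them and tracks the average of the honest nodes, but it needs every node to score every calibration question. Often a labeled question may be shown only to certain groups of nodes. We determine what this restriction costs for every system of permitted groups, up to a logarithmic factor.

We measure the cost by the score gap that must separate right from wrong answers before a valid method can exclude half of the wrong ones. The cost is the Byzantine fraction plus the *polling error* of the system. This number comes from a semidefinite program and measures how well one permitted group can estimate the average of all nodes. A polynomial-time method attains the bound with finite-sample coverage. When the gap is smaller by a logarithmic factor, every valid method can be forced to do little better than guessing.

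We also characterize the cost when the Byzantine nodes change from question to question, provided their number is not too small. With full sharing, the two threat models cost the same up to constants. With partial sharing, they can be exponentially far apart.

## 1 Introduction

Conformal prediction turns scores into answer sets by learning a cutoff from questions with known answers (Vovk et al., 2005). In federated RAG the natural score is an average over $K$ nodes, up to $A$ of which may lie. Dubey, Guha and Huo (2026) showed how to calibrate this average when the same unknown nodes lie during calibration and at the query. Their *fixed-set* and *deletion* rules keep every answer that the honest average would keep. Any additional answer scores within $2A/(K-A)$ of the honest cutoff.

Both rules need *full alignment*: all nodes score all calibration questions. A labeled hospital case, however, may be cleared only for a few partner sites. We describe such restrictions by an *alignment pattern*, the family of groups that may share a question. The same paper shows that separate per-node distributions do not determine the cutoff, and it leaves partial alignment open.

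Earlier work leaves three gaps between these extremes.

- **General patterns.** Bounds for sums with overlapping marginals treat the marginals as known (Embrechts and Puccetti, 2010). Sharp finite-sample rates exist for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019), which correspond to one fully symmetric pattern.
- **Many questions.** A hub can combine views of different questions from different groups. Limits on estimating a single average (J. Chen et al., 2020) therefore do not give limits on calibration.
- **Lying nodes.** The best use of a pattern may require very large weights of both signs. A few liars can then ruin every weighted estimate.

We close these gaps using one parameter of the pattern, its *polling error* $\sigma$. Our contributions are as follows.

1. *A method for every pattern.* A convex program completes the partial calibration reports to a full matrix. Either aligned rule can then run on that matrix. Coverage holds in finite samples, and the score width is $O(A/K+\sigma)$ however large the weights are (Theorem 4.1).
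2. *A nearly matching limit on all methods.* With $n$ calibration questions, every valid method needs a score gap of order $A/K+\sigma/\log(nK)$. This covers methods that choose groups adaptively and methods that never form an average (Theorems 4.2 and 4.3).
3. *An exponential benefit from fixed membership.* When identities rotate, a second parameter $\sigma_A$ governs the cost. On a hypercube network the required gap is exponentially small in a power of $\log K$ under fixed membership. Under rotation it is at least an inverse power of $\log K$ (Theorem 4.4).

## 2 Problem formulation

**Federation.** There are $K\ge2$ nodes and $M\ge2$ candidate answers. Node $i$ has a frozen score $s_i(x,y)\in[0,1]$, with small values favoring answer $y$ to question $x$. For nonempty $G\subseteq[K]$, write $s_G=|G|^{-1}\sum_{i\in G}s_i$. The examples $(X_j,Y_j)$, $j\le n$, are used for calibration, and example $n+1$ is the query.

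**Alignment patterns.** A pattern $\mathcal E$ is a nonempty family of subsets of $[K]$, called *panels*. We assume $[K]\notin\mathcal E$, since full alignment is otherwise available.

A *protocol* picks a panel $E_j\in\mathcal E$ for each calibration question and receives all $M$ scores from each member. The choice may depend on the calibration labels, earlier reports and the hub's independent randomness. At the query, all nodes report scores $w_i(y)$, and the hub returns a set $\mathcal C$. Reports lie in $[0,1]$. The hub uses labels and reports only, and cannot score a question from its text.

**Two threat models.** Fix an integer budget $0\le A<K$.

- Under *fixed membership*, the examples are exchangeable and one unknown set of $a\le A$ nodes is Byzantine. Its complement is $\mathcal H$. The *reference score* is $s=s_{\mathcal H}$.
- Under *rotating membership*, question $j$ has its own Byzantine set $\mathcal A_j$ of size at most $A$. The triples $(X_j,Y_j,\mathcal A_j)$ are exchangeable and independent of the hub's randomness. The reference score is the clean mean $s=s_{[K]}$.

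In both models, Byzantine reports may depend on everything, including the labels and the panels. Write $R_j=s(X_j,Y_j)$, and let $R_{(k)}$ be the $k$th smallest of $R_1,\dots,R_n$. An order statistic of rank above $n$ is $+\infty$.

**Problem statement.** A protocol is *valid* in a model if $\mathbb P\{Y_{n+1}\in\mathcal C\}\ge1-\alpha$ for every instance and attack in that model. An i.i.d. instance is *$\gamma$-separated* if, for some $\theta$,

$$
\mathbb P\{s(X,Y)>\theta\}\le\frac\alpha2,\qquad
\mathbb E\,\#\{y\ne Y:s(X,y)<\theta+\gamma\}\le\frac\alpha2(M-1).
$$

On such an instance, the cutoff $\theta$ keeps the right answer and discards nearly all wrong ones.

A valid protocol *resolves* $\gamma$ if $\mathbb E|\mathcal C\setminus\{Y_{n+1}\}|\le(M-1)/2$ on every $\gamma$-separated instance, under every attack. The *critical margins* $\gamma_{\rm fix}$ and $\gamma_{\rm rot}$ are the infima of the resolvable $\gamma$ in the two models. We want to find them for every $\mathcal E$.

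Throughout, $\ell=\log(nK)$. The symbols $c$ and $C$ denote positive constants that depend only on their subscripts.

## 3 Proposed method: polling and transcript completion

### 3.1 The polling error of a pattern

Give each node a unit vector $u_i$ in a Euclidean space, and let $\bar u=K^{-1}\sum_iu_i$. Define

$$
\sigma=\max_{u}\ \min_{E\in\mathcal E}\ \operatorname{dist}\bigl(\bar u,\ \operatorname{span}\{u_i:i\in E\}\bigr).\tag{1}
$$

Inner products represent correlations between nodes. Thus $\sigma$ is the error of the best panel's linear prediction of the mean under the least favorable correlations.

The robust version also charges for weight placed on nodes that may be corrupt:

$$
\sigma_A=\max_{u,\,p}\ \min_{E\in\mathcal E}\ \inf_{\lambda\in\mathbb R^E}\Bigl\{\Bigl\|\bar u-\sum_{i\in E}\lambda_iu_i\Bigr\|+\sum_{i\in E}p_i|\lambda_i|\Bigr\}.\tag{2}
$$

Here $p\in[0,1]^K$ and $\sum_ip_i\le A$, so $\sigma_0=\sigma$.

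A *poll* is a finitely supported law of pairs $(E,\lambda)$, where $E\in\mathcal E$ and $\lambda\in\mathbb R^K$ vanishes outside $E$. Its error vector is $b=\lambda-\mathbf 1/K$.

**Lemma 3.1 (A certified poll).** *There are a poll and a diagonal matrix $D\succ0$ such that*

$$
\mathbb E\,bb^\top\preceq D,\qquad b^\top D^{-1}b\le K\ \text{ always},\qquad \operatorname{tr}D\le4\sigma^2 .
$$

*They can be obtained from a semidefinite program of size polynomial in $K$ and $|\mathcal E|$.*

### 3.2 Transcript completion

The hub draws $(E_j,\lambda_j)$ independently from this poll for each $j\le n$. Let $v_{ij}$ be node $i$'s report on the correct answer to question $j$. Put $U_{ij}=K\lambda_{ij}v_{ij}$ for $i\in E_j$, and $U_{ij}=0$ otherwise. The hub solves the following convex program over $g\in\mathbb R^K$ and $Z\in\mathbb R^{K\times n}$:

$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_ig_i\\
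\text{subject to}\quad&0\le Z_{ij}\le g_i\le1\quad\text{for all }i,j,\\
&\bigl\|D^{-1/2}\bigl(\operatorname{diag}(g)U-Z\bigr)\bigr\|_{\rm op}\le2K\sqrt n .
\end{aligned}\tag{3}
$$

The point $(0,0)$ is feasible. From any maximizer, the hub forms the *completed transcript*

$$
\widehat V_{ij}=Z_{ij}+1-g_i\in[0,1].
$$

The program retains as many nodes as it can explain by bounded scores plus polling noise. It replaces the remainder by the most cautious score, 1. The entries of $\widehat V$ need not be close to the missing scores, because only group averages matter.

**Why completion is needed.** Consider a liar who reports 1 when its weight is negative and 0 when its weight is positive. It lowers $\sum_i\lambda_{ij}v_{ij}$ by an amount that scales with $|\lambda_{ij}|$. After completion its row lies in $[0,1]$, so it moves the all-node mean by at most $1/K$. Fixed membership enters through the use of one $g_i$ for the whole row.

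### 3.3 The rules

Let $\mathfrak H_A$ be the family of groups with at least $K-A$ nodes. For a matrix $V$, let $c_j(G;V)$ be the mean of column $j$ over $G$. Let $\bar w_G(y)$ be the mean query report over $G$, and let $\operatorname{os}_k$ take the $k$th smallest value over $j\le n$. With rank $k$ and padding $\varepsilon$, the aligned rules of Dubey, Guha and Huo are

$$
\begin{aligned}
\mathcal C^{\rm fs}[V,k,\varepsilon]&=\{y:\exists G\in\mathfrak H_A,\ \bar w_G(y)\le\operatorname{os}_k c_j(G;V)+\varepsilon\},\\
\mathcal C^{\rm del}[V,k,\varepsilon]&=\Bigl\{y:\min_{G\in\mathfrak H_A}\bar w_G(y)\le\operatorname{os}_k\max_{G\in\mathfrak H_A}c_j(G;V)+\varepsilon\Bigr\}.
\end{aligned}
$$

Choose a slack $\delta\in(0,\alpha)$ and set

$$
k=\lceil(n+1)(1-\alpha+\delta)\rceil,\qquad d=\lfloor\delta n\rfloor,\qquad
\varepsilon=\frac{8K\sigma}{(K-A)\sqrt\delta}.\tag{4}
$$

The *completed rules* are $\widehat{\mathcal C}^{\rm fs}=\mathcal C^{\rm fs}[\widehat V,k+d,\varepsilon]$ and $\widehat{\mathcal C}^{\rm del}=\mathcal C^{\rm del}[\widehat V,k+d,\varepsilon]$.

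**Choosing a rule.** Completed deletion uses two semidefinite programs and sorting. For an explicitly listed pattern it runs in polynomial time, in the usual numerical sense. Completed fixed-set is never larger, but it enumerates $\mathfrak H_A$. If identities rotate, the appropriate rule is the plain poll of Appendix D.2.

## 4 Theoretical guarantees: coverage, lower bounds, and the value of fixed membership

We first bound the loss of the completed rules. We then bound what any protocol can achieve and compare the two threat models.

### 4.1 Completion simulates full alignment

**Theorem 4.1 (Validity and sandwich).** *Assume fixed membership and $n\ge K\log(K/\delta)$.*

1. *With probability at least $1-\delta$ over the polls, for all Byzantine reports and all queries $x$,*

$$
\{y:s_{\mathcal H}(x,y)\le R_{(k)}\}\subseteq\widehat{\mathcal C}^{\rm fs}\subseteq\widehat{\mathcal C}^{\rm del}\subseteq
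\Bigl\{y:s_{\mathcal H}(x,y)\le R_{(k+2d)}+\frac{2A+a}{K-A}+2\varepsilon\Bigr\}.
$$

2. *Both completed rules are valid.*
3. *Suppose the reports $v_{ij}$ are entries of a full matrix $V\in[0,1]^{K\times n}$ that is independent of the polls. Then, with probability at least $1-\delta$, for all query reports,*

$$
\mathcal C^{\rm fs}[V,k,0]\subseteq\widehat{\mathcal C}^{\rm fs}\subseteq\mathcal C^{\rm fs}[V,k+2d,2\varepsilon].
$$

Part 1 says that the two costs add, even when the liars occupy the best-connected positions in the pattern. Part 3 concerns liars who ignore the polls. The hub then reproduces, up to the stated slack, the fixed-set decision on a full transcript that it never saw.

### 4.2 No protocol does much better

**Theorem 4.2 (Lower bounds).** *Let $\alpha\le1/10$, $n\ge1$ and $L=\lceil\log_2(6n/\alpha)\rceil$. In each case below there are a $\gamma$-separated instance and an attack on which every valid protocol has*

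$$
\mathbb E|\mathcal C|\ge(1-2\alpha)M .
$$

1. *Fixed membership, with $\gamma=A/K$.*
2. *Fixed membership, even for $A=0$, with $\gamma=c_\alpha\,\sigma/\sqrt{L\log(2L/\sigma)}$.*
3. *Rotating membership, with $\gamma=c_{\alpha,M}\,\sigma_A/\ell^{3/2}$, provided $A\ge C_{\alpha,M}\sqrt K\,\ell^{3/2}$.*

A rule that ignores all data and keeps each answer with probability $1-\alpha$ has expected size $(1-\alpha)M$. On these instances, calibration therefore gives almost no benefit.

The proof uses the extremal vectors in (1) or (2) to build scores with a prescribed mean. Every panel sees that mean only through Gaussian noise. Two laws of the mean that share $L$ moments then look alike to all panels at once.

Together, the upper and lower bounds give our main result.

**Theorem 4.3 (The price of partial alignment).** *Let $\alpha\le1/10$, $A\le K/2$ and $n\ge32/\alpha$. For every pattern $\mathcal E$, the following hold.*

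1. *If $n\ge K\log(16K/\alpha)$, then*

$$
c_\alpha\Bigl(\frac AK+\frac\sigma\ell\Bigr)\ \le\ \gamma_{\rm fix}\ \le\ \frac{6A}K+\frac{128\,\sigma}{\sqrt\alpha}.
$$

2. *We have $\gamma_{\rm rot}\le66\,\sigma_A/\alpha$. If $A\ge C_{\alpha,M}\sqrt K\,\ell^{3/2}$, then also $\gamma_{\rm rot}\ge c_{\alpha,M}\,\sigma_A/\ell^{3/2}$.*

Up to the logarithm, a pattern supports calibration exactly when one of its panels, drawn at random, can poll the federation. Beating $\sigma$ by a factor $Q$ requires $nK\ge e^{c_\alpha Q}$.

### 4.3 Fixed membership can help exponentially

Under full alignment, deletion has the same width in both threat models (Dubey, Guha and Huo, 2026). Partial alignment separates the models.

**Theorem 4.4 (Exponential separation).** *Fix $\alpha\le1/10$ and $M$. Let the nodes be $\{0,1\}^N$ with $N=m^4$, and let the panels be the Hamming balls of radius $m^3$. Take $A=4^{-m}K$ and $n=K^2$. For all large integers $m$,*

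$$
\gamma_{\rm fix}\le C_\alpha4^{-m},\qquad \gamma_{\rm rot}\ge c_{\alpha,M}\,m^{-7}.
$$

The rotating adversary here does not need to aim at the panel. Its corrupt set is drawn independently of both the panel and the question.

## 5 Examples

**Proposition 5.1 (Three kinds of pattern).**

1. *If the panels are all sets of $r$ nodes, $1\le r<K$, then*

$$
\frac14\Bigl(\frac1r-\frac1K\Bigr)\le\sigma^2\le2\Bigl(\frac1r-\frac1K\Bigr).
$$

2. *Let a graph on $[K]$ carry a symmetric random-walk matrix whose nontrivial eigenvalues lie in $[0,1-\mu]$, where $0<\mu<1$. If the panels are its balls of radius $t$, then $\sigma\le2e^{-2t\sqrt\mu}$.*
3. *If two disjoint groups each have at least $\mu K$ nodes and no panel meets both, then $\sigma\ge\mu$.*

By part 1, panels of about $(K/A)^2$ nodes match the critical margin of full alignment up to constants. At a fixed Byzantine fraction, this size does not grow with the federation. By part 2, questions need to travel only about the square root of the network's relaxation time, up to a logarithm of the desired accuracy. By part 3, long chains of overlapping panels cannot replace direct sharing between two large communities.

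The next result shows why Theorem 4.3 has a gap that depends on $n$.

**Proposition 5.2 (The polling error does not determine the constant).** *Let $A=0$ and $\alpha\le1/10$.*

1. *If $\mathcal E$ has a single panel, then $\gamma_{\rm fix}\ge\sigma$ for every $n$.*
2. *If the panels are all sets of $r\le K/2$ nodes and $n=\lceil C_\alpha^r\rceil$, then $\gamma_{\rm fix}\le C'_\alpha\,\sigma/\sqrt{\log n}$.*

The first pattern attains the upper bound of Theorem 4.3 up to a constant. The second attains the lower bound of Theorem 4.2(2) up to a factor of order $\sqrt{\log\log n}$.

## 6 Discussion and conclusion

The cost of a sharing agreement can be computed before any question is scored. If the liars keep their identities, the hub can design its poll as though all nodes were honest and pay for robustness separately. If identities rotate, the design must also limit the weights, and this can be exponentially more costly.

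The results are theoretical. Their constants are not optimized and are uninformative for small federations. The completed rules use about $K\log K$ questions, and the rotating lower bound needs a budget somewhat above $\sqrt K$. Open problems include the exact power of the logarithm, smaller rotating budgets, and panels whose questions come from different populations.

## Appendix roadmap

Appendix A discusses related work, and Appendix B collects tools. Appendix C analyzes completion. Appendices D and E prove the upper and lower bounds on the critical margins. Appendix F proves the separation, and Appendix G treats the examples. Appendix H lists the assumptions.

## A Extended related work and novelty boundary

**Federated conformal prediction.** The aligned rules, both threat models and the question of partial alignment come from Dubey, Guha and Huo (2026). FC-RAG calibrates nodes on separate questions, assuming that this approximates the cutoff of the mean (Dubey and Huo, 2026). Lu et al. (2023), Humbert et al. (2023) and Kang et al. (2024) study settings in which one client holds the whole score of an example. Alignment does not arise there.

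**Overlapping marginals.** Makarov (1982), Embrechts and Puccetti (2010) and Doan et al. (2015) bound the law or risk of a sum from known marginals. Bogdanov et al. (2016) relate agreement on all $r$-wise marginals to polynomial approximation. Our lower bound concerns finitely many samples from an arbitrary family of marginals.

**Worst-case sampling.** J. Chen, G. Valiant and P. Valiant (2020) use a semidefinite program to find near-optimal linear estimators of one mean under a given sampling law. Our $\sigma^2$ is the value of their relaxation, minimized over sampling laws on $\mathcal E$. We claim no novelty for that relaxation. The new statements are that it limits all protocols using many questions, and that it remains attainable with Byzantine nodes.

**Moment matching.** Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/r$ and $1/\sqrt{r\log n}$ for binomial mixtures, in different regimes. Proposition 5.2(2) adapts the moment method of Tian et al. Lemma E.3 follows the technique of Lepski et al. (1999) and Cai and Low (2011). Lemma E.2 makes that technique applicable to every pattern.

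**Robust estimation and polynomials.** Soft weights under a spectral constraint are familiar from robust mean estimation (Diakonikolas et al., 2016; Steinhardt et al., 2018). Y. Chen et al. (2016) complete low-rank matrices with corrupted columns, whereas program (3) assumes no rank condition. Chebyshev acceleration of network averaging is standard (Scaman et al., 2017). The alternating binomial weights in Appendix F are modeled on the dual polynomial for OR (Špalek, 2008).

## B Elementary facts and cited tools

**(B1) Ranks.** For exchangeable $T_1,\dots,T_{n+1}$ and $1\le k\le n+1$, we have $\mathbb P\{T_{n+1}\le\operatorname{os}_kT_j\}\ge k/(n+1)$ (Vovk et al., 2005).

**(B2) Exceptions.** If $x_j\le x_j'+c$ for all but $d$ indices, then $\operatorname{os}_kx_j\le\operatorname{os}_{k+d}x'_j+c$. Indeed, at least $k$ of the $k+d$ smallest $x'_j$ are not exceptions.

**(B3) Group means.** For $G,G'\in\mathfrak H_A$ and $v\in[0,1]^K$, we have $|\bar v_G-\bar v_{G'}|\le A/(K-A)$. To see this, suppose $|G|\ge|G'|$. The uniform laws on the two groups are at total variation distance $|G\setminus G'|/|G|$.

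**(B4) Counts.** Let $\delta=\alpha/16$ and $n\ge32/\alpha$. Then

$$
k\le n(1-\alpha+\delta)+2\le n(1-7\alpha/8),\qquad k+2\delta n\le n(1-3\alpha/4).
$$

On a separated instance, $\#\{j\le n:R_j>\theta\}$ has mean and variance at most $\alpha n/2$. By Chebyshev's inequality, it exceeds $3\alpha n/4$ with probability at most $8/(\alpha n)\le1/4$.

**(B5) The parameters.** The vectors in (1) and (2) may be taken in $\mathbb R^K$. The objectives are infima of continuous functions on a compact set, so the maxima are attained. Moreover,

$$
1/K\le\sigma\le\sigma_A\le1,\qquad \sigma_A\ge A/K .
$$

For $\sigma\ge1/K$, take orthonormal $u_i$ and recall that each panel misses a node. For $\sigma_A\le1$, take $\lambda=0$. For $\sigma_A\ge A/K$, take all $u_i$ equal and $p_i=A/K$.

We also use the following published results.

- **Minimax** (Fan, 1953). Let $f(x,z)$ be continuous and concave in $x$ on a compact convex set, and affine in $z$ on a convex set. Then $\max_x\inf_zf=\inf_z\max_xf$.
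- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $H_j$ be independent positive semidefinite $K\times K$ matrices with $\|H_j\|_{\rm op}\le R$ and $\sum_j\mathbb EH_j\preceq\mu I$. For $t\ge e\mu$, we have $\mathbb P\{\|\sum_jH_j\|_{\rm op}\ge t\}\le K(e\mu/t)^{t/R}$.
- **Polynomial bounds** (see DeVore and Lorentz, 1993). Let $Q$ have degree at most $L$. Bernstein's inequality gives $|Q'(x)|\le L\|Q\|_{[-\beta,\beta]}/\sqrt{\beta^2-x^2}$ for $|x|<\beta$. Bernstein's growth bound gives $|Q(z)|\le6^L\|Q\|_{[0,1]}$ on the complex unit disc, so each coefficient obeys the same bound. By Jackson's theorem, a $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $C_J\Lambda/L$ of some such $Q$, for an absolute constant $C_J$.

## C Proofs for polling and completion

### C.1 Proof of Lemma 3.1

If $\Sigma$ is the Gram matrix of the $u_i$, then $\|\bar u-\sum_i\lambda_iu_i\|^2=b^\top\Sigma b$. Hence

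$$
\sigma^2=\max_{\Sigma}\ \inf_{\text{polls}}\ \langle\Sigma,\mathbb E\,bb^\top\rangle ,
$$

where $\Sigma$ ranges over correlation matrices. By minimax and $\sigma>0$, some poll has $\max_\Sigma\langle\Sigma,\Gamma\rangle<2\sigma^2$, where $\Gamma=\mathbb E\,bb^\top$.

By semidefinite duality, this maximum is the least trace of a diagonal matrix that dominates $\Gamma$. So there is a diagonal $D_0\succ0$ with $D_0\succeq\Gamma$ and $\operatorname{tr}D_0\le2\sigma^2$.

Now $\mathbb E\,b^\top D_0^{-1}b\le K$. Condition the poll on $b^\top D_0^{-1}b\le2K$, an event of probability at least $1/2$. The conditioned poll and $D=2D_0$ satisfy the three claims.

For the computation, replacing $\lambda$ by its conditional mean given $E$ can only decrease $\Gamma$. It therefore suffices to minimize $\operatorname{tr}D_0$ over probability vectors $(\pi_E)$, vectors $f_E$ supported on $E$, and matrices $\Gamma_E$, subject to

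$$
\begin{pmatrix}\pi_E&(f_E-\pi_E\mathbf 1/K)^\top\\ f_E-\pi_E\mathbf 1/K&\Gamma_E\end{pmatrix}\succeq0,\qquad\sum_E\Gamma_E\preceq D_0 .
$$

Before conditioning, the poll picks $E$ with probability $\pi_E$ and uses $\lambda=f_E/\pi_E$. ∎

### C.2 Accuracy of the completed transcript

**Lemma C.1.** *Fix $H\subseteq[K]$ and a matrix $S\in[0,1]^{K\times n}$ that vanishes outside the rows $H$. Suppose $v_{ij}=S_{ij}$ whenever $i\in H\cap E_j$. With probability at least $1-Ke^{-n/K}$ over the polls, the following holds whatever the other nodes report. Every maximizer of (3) has $\sum_i(1-g_i)\le K-|H|$, and for every $G\subseteq H$ the errors*

$$
e_j(G)=\frac1K\sum_{i\in G}(Z_{ij}-g_iS_{ij})
$$

*satisfy $\sum_je_j(G)^2\le64\sigma^2n$.*

*Proof.* For $i\in H$, we have $U_{ij}-S_{ij}=Kb_{ij}S_{ij}$. Column $j$ of $K^{-1}D^{-1/2}(\operatorname{diag}(\mathbf 1_H)U-S)$ is therefore

$$
\xi_j=\operatorname{diag}(S_{\cdot j})\,D^{-1/2}b_j .
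$$

These vectors are independent. By Lemma 3.1, $\|\xi_j\|^2\le K$ and $\mathbb E\,\xi_j\xi_j^\top\preceq I$. Apply matrix Chernoff with $R=K$, $\mu=n$ and $t=4n$. Outside an event of probability at most $K(e/4)^{4n/K}\le Ke^{-n/K}$,

$$
\|D^{-1/2}(\operatorname{diag}(\mathbf 1_H)U-S)\|_{\rm op}\le2K\sqrt n .\tag{5}
$$

This event involves no report from outside $H$.

Under (5), the pair $(\mathbf 1_H,S)$ is feasible in (3). A maximizer therefore has $\sum_ig_i\ge|H|$. For $G\subseteq H$, let $f$ equal $g$ on $G$ and zero elsewhere. Then

$$
K\,e(G)^\top=\mathbf 1_G^\top\bigl(Z-\operatorname{diag}(g)U\bigr)+f^\top\bigl(\operatorname{diag}(\mathbf 1_H)U-S\bigr).
$$

Both $\|D^{1/2}\mathbf 1_G\|$ and $\|D^{1/2}f\|$ are at most $\sqrt{\operatorname{tr}D}\le2\sigma$. By (3) and (5), each of the two terms has norm at most $4\sigma K\sqrt n$. ∎

### C.3 Proof of Theorem 4.1

*Part 1.* Condition on the examples. Apply Lemma C.1 with $H=\mathcal H$ and $S_{ij}=s_i(X_j,Y_j)$ on honest rows. Its failure probability is at most $\delta$. With $h=|\mathcal H|$,

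$$
c_j(\mathcal H;\widehat V)=R_j+\frac1h\sum_{i\in\mathcal H}(1-g_i)(1-S_{ij})+\frac Kh\,e_j(\mathcal H).
$$

The middle term lies in $[0,a/h]$. At most $d$ indices have $|e_j(\mathcal H)|>8\sigma/\sqrt\delta$. For every other index,

$$
R_j-\varepsilon\ \le\ c_j(\mathcal H;\widehat V)\ \le\ R_j+\frac a{K-A}+\varepsilon .\tag{6}
$$

The left inequality and (B2) give $R_{(k)}\le\operatorname{os}_{k+d}c_j(\mathcal H;\widehat V)+\varepsilon$. Since $\bar w_{\mathcal H}(y)=s_{\mathcal H}(x,y)$, the group $\mathcal H$ witnesses the first inclusion. The second inclusion follows from the definitions.

For the third, the right inequality in (6), together with (B2) and (B3), gives

$$
\operatorname{os}_{k+d}\max_{G\in\mathfrak H_A}c_j(G;\widehat V)\le R_{(k+2d)}+\frac{A+a}{K-A}+\varepsilon .
$$

By (B3), also $\min_G\bar w_G(y)\ge s_{\mathcal H}(x,y)-A/(K-A)$. Substitute both bounds into the definition of $\widehat{\mathcal C}^{\rm del}$.

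*Part 2.* By part 1 and (B1), the coverage is at least $k/(n+1)-\delta\ge1-\alpha$.

*Part 3.* Condition on $V$, and apply Lemma C.1 with $H=[K]$ and $S=V$. Then $g=\mathbf 1$ and $\widehat V=Z$. For each $G\in\mathfrak H_A$, we have $|c_j(G;\widehat V)-c_j(G;V)|\le\varepsilon$ for all but $d$ indices. Two applications of (B2) give

$$
\operatorname{os}_kc_j(G;V)\le\operatorname{os}_{k+d}c_j(G;\widehat V)+\varepsilon\le\operatorname{os}_{k+2d}c_j(G;V)+2\varepsilon .
$$

Taking the union over $G$ proves both inclusions. ∎

## D Proofs of the upper bounds in Theorem 4.3

Throughout this appendix, $\delta=\alpha/16$ and $k$ is given by (4).

### D.1 Fixed membership

Use completed deletion, which is valid by Theorem 4.1. Take a $\gamma$-separated instance with $\gamma>3A/(K-A)+2\varepsilon$. By (B4), $R_{(k+2d)}\le\theta$ with probability at least $3/4$. On that event and the event of Theorem 4.1(1), every retained answer has reference score below $\theta+\gamma$. Hence

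$$
\mathbb E|\mathcal C\setminus\{Y_{n+1}\}|\le\Bigl(\frac\alpha2+\frac14+\delta\Bigr)(M-1)\le\frac{M-1}2 .\tag{7}
$$

For $A\le K/2$, we have $3A/(K-A)+2\varepsilon\le6A/K+128\sigma/\sqrt\alpha$. ∎

### D.2 Rotating membership

The payoff $\mathbb E[\sqrt{b^\top\Sigma b}+\sum_ip_i|\lambda_i|]$ is continuous and concave in $(\Sigma,p)$, and affine in the poll. By minimax, some poll makes it at most $2\sigma_A$ for all $(\Sigma,p)$.

Take $\Sigma=xx^\top$ with $x\in\{-1,1\}^K$, and let $p$ be the indicator of a set $B$ with $|B|\le A$. Convexity in $x$ then gives

$$
\mathbb E\Bigl[|b^\top x|+\sum_{i\in B}|\lambda_i|\Bigr]\le2\sigma_A\qquad\text{for all }x\in[0,1]^K.\tag{8}
$$

The *plain poll* draws panels independently from this law and computes $\widetilde R_j=\sum_{i\in E_j}\lambda_{ij}v_{ij}$. With $\varepsilon'=2\sigma_A/\delta$, it keeps $y$ when

$$
\bar w_{[K]}(y)\le\widetilde R_{(k)}+A/K+\varepsilon'.
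$$

For the analysis, draw one more poll for the query. Let $S_j$ be the vector of clean scores of the correct answer to question $j$, and put

$$
\Delta_j=|b_j^\top S_j|+\sum_{i\in\mathcal A_j}|\lambda_{ij}|.
$$

Then $|\widetilde R_j-R_j|\le\Delta_j$ for $j\le n$. By (8) and Markov's inequality, $\mathbb P\{\Delta_j>\varepsilon'\}\le\delta$ for $j\le n+1$.

*Validity.* The variables $R_j-\Delta_j$, $j\le n+1$, are exchangeable. By (B1), $R_{n+1}-\Delta_{n+1}\le\widetilde R_{(k)}$ with probability at least $1-\alpha+\delta$. Also $\bar w_{[K]}(Y_{n+1})\le R_{n+1}+A/K$. The coverage is therefore at least $1-\alpha$.

*Size.* On a separated instance, the events $\{R_j+\Delta_j>\theta+\varepsilon'\}$ are independent, each with probability at most $9\alpha/16$. By (B4), $\widetilde R_{(k)}>\theta+\varepsilon'$ requires more than $14\alpha n/16$ of them to occur. Chebyshev's inequality bounds that probability by $144/(25\alpha n)\le1/4$.

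Otherwise, every retained answer has reference score at most $\theta+2\varepsilon'+2A/K$. As in (7), every larger margin is resolved. By (B5), $2\varepsilon'+2A/K\le66\sigma_A/\alpha$. ∎

## E Proofs of the lower bounds

The argument compares two worlds. In the first, the scores point to the correct answer. In the second, they point to an unrelated answer. A protocol that cannot tell the worlds apart must return large sets in both.

### E.1 Two worlds

Let each question carry a hidden *marked* answer $J$, uniform on $[M]$. In World 0, $Y=J$. In World 1, $Y$ is uniform and independent of the question. Examples are i.i.d., and attacks treat each question separately.

**Lemma E.1.** *Suppose the query reports have the same law in both worlds and are independent of $Y$ in World 1. Suppose also that, for each panel and each value of $Y$, the conditional laws of the panel's calibration reports in the two worlds are within total variation distance $\kappa$. Then every protocol with coverage at least $1-\alpha$ in World 1 has $\mathbb E_0|\mathcal C|\ge(1-\alpha-n\kappa)M$.*

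*Proof.* In World 1, the query label is uniform and independent of $\mathcal C$. Coverage therefore gives $\mathbb E_1|\mathcal C|\ge(1-\alpha)M$.

Couple the worlds with the same calibration labels, hub randomness and query reports. While their histories agree, the hub picks the same panel. The next reports can then be coupled to agree with probability at least $1-\kappa$. So the outputs differ with probability at most $n\kappa$. ∎

*Proof of Theorem 4.2(1).* Let $s_i(X,y)=\mathbf 1\{y\ne J\}$ for $i\le A$, and let $s_i=0$ otherwise. In World 0 all nodes are honest. This instance is $(A/K)$-separated with $\theta=0$.

In World 1, the first $A$ nodes are Byzantine. They report $\mathbf 1\{y\ne Y\}$ during calibration and $\mathbf 1\{y\ne J\}$ at the query. Lemma E.1 applies with $\kappa=0$. ∎

### E.2 Hiding the mean from every panel

Let $\varsigma$ stand for either $\sigma$ or $\sigma_A$. Let $(u,p)$ attain it, with $p=0$ in the first case. Taking $\lambda=0$ shows that $\|\bar u\|\ge\varsigma$. Let $\Pi$ be the projection onto $\bar u^\perp$, and let $\xi$ be a standard Gaussian vector. For real $t$, define

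$$
F_i(t)=\Bigl\langle u_i,\ \Pi\xi+t\,\frac{\bar u}{\|\bar u\|^2}\Bigr\rangle .
$$

The average of the $F_i(t)$ is exactly $t$. Each $F_i(t)$ is Gaussian, with variance at most 1 and mean of absolute value at most $|t|/\varsigma$.

**Lemma E.2.** *For every $E\in\mathcal E$ there are numbers $z_i$, $i\in E$, with $|z_i|\le p_i/\varsigma$ and the following property. The law of $(F_i(t)-tz_i)_{i\in E}$ is obtained from $\mathcal N(t,\varsigma^2)$ by a Markov kernel that does not depend on $t$.*

*Proof.* On pairs $(x,\lambda)$ with $\lambda\in\mathbb R^E$, use the seminorm $\|x\|+\sum_{i\in E}p_i|\lambda_i|$. By the definition of $\varsigma$, the point $(\bar u,0)$ is at distance at least $\varsigma$ from the subspace $\{(\sum_{i\in E}\lambda_iu_i,\lambda)\}$.

By Hahn–Banach, some linear functional vanishes on this subspace, equals 1 at $(\bar u,0)$, and is bounded by the seminorm divided by $\varsigma$. Write it as $\langle f,x\rangle-\sum_iz_i\lambda_i$. Then

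$$
\langle f,\bar u\rangle=1,\qquad\|f\|\le1/\varsigma,\qquad z_i=\langle f,u_i\rangle,\qquad|z_i|\le p_i/\varsigma .
$$

The first identity gives $f=\bar u/\|\bar u\|^2+\Pi f$. Hence, for $i\in E$,

$$
F_i(t)-tz_i=\langle u_i,\ \Pi\xi-t\,\Pi f\rangle .
$$

The matrix $\Pi-\varsigma^2(\Pi f)(\Pi f)^\top$ is positive semidefinite. Given $T\sim\mathcal N(t,\varsigma^2)$, add an independent centered Gaussian with that covariance to $-T\,\Pi f$. The sum has the law of $\Pi\xi-t\,\Pi f$. Taking its inner products with the $u_i$ gives the kernel. ∎

**Lemma E.3.** *Let $L\ge1$ be an integer, $0<\eta<1$ and $0<\beta\le\varsigma\sqrt L/4$. Put $t_0=\eta\beta/(2L)$. There are laws $\nu_0,\nu_1$ on $[-\beta,\beta]$ such that $\nu_0\{-t_0\}\ge1-\eta$, $\nu_1\{t_0\}\ge1-\eta$, and*

$$
\operatorname{TV}\bigl(\nu_0*\mathcal N(0,\varsigma^2),\ \nu_1*\mathcal N(0,\varsigma^2)\bigr)\le2^{-L}.
$$

*Proof.* For a polynomial $Q$ of degree at most $L$, Bernstein's inequality gives

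$$
|Q(t_0)-Q(-t_0)|\le2\eta\,\|Q\|_{[-\beta,\beta]} .
$$

By Hahn–Banach and the Riesz representation theorem, this functional is integration against a signed measure $\mu^+-\mu^-$ on $[-\beta,\beta]$ of norm at most $2\eta$. Taking $Q=1$ shows that $\mu^+$ and $\mu^-$ have a common mass $\omega\le\eta$. Set

$$
\nu_0=\frac{\delta_{-t_0}+\mu^+}{1+\omega},\qquad\nu_1=\frac{\delta_{t_0}+\mu^-}{1+\omega},
$$

where $\delta_x$ is a point mass. These laws have the required atoms and share their first $L$ moments.

Relative to $\mathcal N(0,\varsigma^2)$, the density of $\mathcal N(t,\varsigma^2)$ is $\sum_{m\ge0}(t/\varsigma)^m\mathrm{He}_m(x/\varsigma)/m!$. The Hermite polynomials $\mathrm{He}_m$ are orthogonal, with squared norms $m!$. The squared $L^2$ distance between the two relative mixture densities is therefore at most

$$
4\sum_{m>L}\frac{(\beta/\varsigma)^{2m}}{m!}\le4\sum_{m>L}\Bigl(\frac{eL}{16m}\Bigr)^m\le4\sum_{m>L}5^{-m}=5^{-L}.
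$$

Cauchy–Schwarz finishes the proof. ∎

### E.3 The common construction

Take $\eta=\alpha/6$ and $L$ as in Theorem 4.2, so that $2^{-L}\le\eta/n$. The value of $\beta$ is chosen below, and in both cases $t_0\le\varsigma$.

Given $J$, draw independent levels $t_y$, with law $\nu_0$ for $y=J$ and law $\nu_1$ otherwise. Draw independent copies $F^y$ of the process $F$. Put

$$
\tau=1+\sqrt{2\log\frac4{\eta t_0}},\qquad\gamma_0=\frac{t_0}{4\tau},\qquad
\psi(x)=\frac12+\frac{\operatorname{clip}_{[-\tau,\tau]}(x)}{4\tau},
$$

and let $q_{iy}=\psi(F^y_i(t_y))\in[1/4,3/4]$.

Let $\zeta$ be standard normal. When $|t|=t_0$, the expected clipping error of each $F_i(t)$ is at most

$$
\mathbb E(|\zeta|-\tau+1)_+\le e^{-(\tau-1)^2/2}=\eta t_0/4 .
$$

By Markov's inequality, clipping changes the average by more than $t_0/4$ with probability at most $\eta$. So for each $y$, with probability at least $1-2\eta$ given $J$,

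$$
\Bigl|\frac1K\sum_iq_{iy}-\Bigl(\frac12\mp\gamma_0\Bigr)\Bigr|\le\frac{\gamma_0}4 ,\tag{9}
$$

where the minus sign applies to $y=J$ and the plus sign to $y\ne J$.

### E.4 Proof of Theorem 4.2(2)

Take $\varsigma=\sigma$ and $\beta=\sigma\sqrt L/4$. Let all nodes be honest, with scores $q_{iy}$. By (9), World 0 is $\gamma_0$-separated with $\theta=1/2-\gamma_0/2$. Moreover,

$$
\gamma_0=\frac{\eta\sigma}{32\,\tau\sqrt L}\ge\frac{c_\alpha\,\sigma}{\sqrt{L\log(2L/\sigma)}} .
$$

Here $p=0$, so $z_i=0$ in Lemma E.2. A panel's reports can thus be simulated from independent variables $T_y\sim\mathcal N(t_y,\sigma^2)$. By Lemma E.3, their law given $J$ is within $2^{-L}$ of the law obtained when every answer uses $\nu_1$. That law does not depend on $J$.

Lemma E.1 therefore applies with $\kappa=2\eta/n$. It gives $\mathbb E_0|\mathcal C|\ge(1-\alpha-2\eta)M\ge(1-2\alpha)M$. ∎

### E.5 Proof of Theorem 4.2(3)

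Take $\varsigma=\sigma_A$ and $\beta=\sigma_A/(4M)$. By (B5), $\tau\le C_{\alpha,M}\sqrt\ell$. Hence

$$
\gamma_0=\frac{\eta\,\sigma_A}{32ML\tau}\ge\frac{c_{\alpha,M}\,\sigma_A}{\ell^{3/2}} .
$$

Since $\sigma_A\ge A/K$, the hypothesis on $A$, with a large enough constant, ensures

$$
\frac4{K\gamma_0^2}\le\eta,\qquad e^{-A/3}\le\frac\eta n .\tag{10}
$$

*Scores.* Given the levels and the Gaussian vectors, let the clean scores be independent Bernoulli variables with means $q_{iy}$. These bits are part of the question, so the score functions are frozen.

By Chebyshev's inequality and (10), the average of the bits for answer $y$ is within $\gamma_0/4$ of $K^{-1}\sum_iq_{iy}$ with probability at least $1-\eta$. Combine this with (9) and $3\eta=\alpha/2$. World 0 is then $\gamma_0$-separated with $\theta=1/2-\gamma_0/2$.

*Attack.* Ignore the budget for now, and corrupt each node independently with probability $p_i/4$. For a calibration panel $E$, take the $z_i$ of Lemma E.2 and define

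$$
q'_{iy}=\psi\bigl(F_i^y(t_y)-t_yz_i\bigr).
$$

Then $|q'_{iy}-q_{iy}|\le\beta p_i/(4\sigma_A)=p_i/(16M)$.

Let $P_i$ and $P'_i$ be the product Bernoulli laws on $\{0,1\}^M$ with means $(q_{iy})_y$ and $(q'_{iy})_y$. Because $q_{iy}\in[1/4,3/4]$, we have pointwise

$$
P'_i\ge\Bigl(1-\frac{p_i}{4M}\Bigr)^MP_i\ge\Bigl(1-\frac{p_i}4\Bigr)P_i .
$$

So $P_i'=(1-p_i/4)P_i+(p_i/4)Q_i$ for some probability law $Q_i$. A corrupt panel member reports an independent draw from $Q_i$. Given the levels and the Gaussian vectors, the panel's reports then have law $\prod_{i\in E}P_i'$. At the query, all nodes report their clean scores.

By Lemma E.2, the calibration reports can again be simulated from independent $T_y\sim\mathcal N(t_y,\sigma_A^2)$. As in Appendix E.4, their conditional laws in the two worlds are within $2\eta/n$.

*Budget.* The number of corrupt nodes has mean at most $A/4$. By the Chernoff bound, it exceeds $A$ with probability at most $(e/4)^A\le e^{-A/3}$. In that case, corrupt nobody instead. By (10), this changes each world's report law by at most $\eta/n$.

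Lemma E.1 applies with $\kappa=4\eta/n$, and $\alpha+4\eta\le2\alpha$. ∎

### E.6 The lower bounds in Theorem 4.3

On each instance of Theorem 4.2, every valid protocol has

$$
\mathbb E|\mathcal C\setminus\{Y_{n+1}\}|\ge0.8M-1>(M-1)/2 .
$$

No margin up to the stated $\gamma$ is therefore resolvable. By (B5), $\sqrt{L\log(2L/\sigma)}\le C_\alpha\ell$. The larger of the two bounds for fixed membership is at least their average, which gives part 1. The lower bound in part 2 is Theorem 4.2(3). ∎

## F Proof of Theorem 4.4

*Fixed membership.* The lazy walk on $\{0,1\}^N$ has eigenvalues $1-j/N$, $0\le j\le N$. Proposition 5.1(2), with $\mu=m^{-4}$ and $t=m^3$, gives $\sigma\le2e^{-2m}\le2\cdot4^{-m}$. Theorem 4.3(1) yields the first claim.

*Rotating membership.* We show that $\sigma_A\ge c/\sqrt m$. For standard normal $\zeta$ and $z\in[0,1]$, define

$$
\varphi(z)=\mathbb E\sin^{2m}(\sqrt z\,\zeta/2)=\sum_{j=-m}^m\omega_j\,e^{-j^2z/2},\qquad
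\omega_j=(-1)^j4^{-m}\binom{2m}{m+j}.
$$

The identity follows by expanding the power of the sine. Note that $\varphi\ge0$ and $\sum_j|\omega_j|=1$. We need two estimates.

- For $z\le1/m$, we have $\varphi(z)\le(z/4)^m\,\mathbb E\zeta^{2m}\le(zm/4)^m\le4^{-m}$.
- For $z\in[1/2,1]$, we have $\varphi(z)\ge c/\sqrt m$. Indeed, $\sin^{2m}x\ge1/2$ when $|x-\pi/2|\le1/\sqrt{2m}$. On that interval, the density of $\sqrt z\,\zeta/2$ is bounded below by an absolute constant.

Let $z(x,x')$ be the Hamming distance divided by $N$. The kernel $e^{-j^2z(x,x')/2}$ is a product of positive semidefinite one-bit kernels with unit diagonal. It therefore equals $\langle\phi_j(x),\phi_j(x')\rangle$ for unit vectors $\phi_j(x)$. Define the unit vectors

$$
u_x=\bigoplus_j\sqrt{|\omega_j|}\,\phi_j(x),\qquad
f_o=\bigoplus_j\operatorname{sign}(\omega_j)\sqrt{|\omega_j|}\,\phi_j(o).
$$

Then $\langle f_o,u_x\rangle=\varphi(z(o,x))$.

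Let $E$ be the panel centered at $o$. At least half of all nodes have $z(o,x)\ge1/2$, while every $x\in E$ has $z(o,x)\le1/m$. So for every $\lambda\in\mathbb R^E$,

$$
\frac c{2\sqrt m}\le\langle f_o,\bar u\rangle\le\Bigl\|\bar u-\sum_{x\in E}\lambda_xu_x\Bigr\|+4^{-m}\sum_{x\in E}|\lambda_x| .
$$

The choice $p_x=4^{-m}=A/K$ is allowed in (2). Hence $\sigma_A\ge c/(2\sqrt m)$.

Finally, $\ell=3m^4\log2$ and $A/\sqrt K=2^{m^4/2-2m}$. The budget condition of Theorem 4.3(2) thus holds for large $m$. It gives $\gamma_{\rm rot}\ge c_{\alpha,M}\,m^{-13/2}$, which implies the claim. ∎

## G Proofs for the examples

### G.1 Proof of Proposition 5.1

*Part 1.* For a uniformly random $r$-set $E$, the variance formula for sampling without replacement gives

$$
\mathbb E\Bigl\|\frac1r\sum_{i\in E}u_i-\bar u\Bigr\|^2\le\frac{K-r}{r(K-1)}\le2\Bigl(\frac1r-\frac1K\Bigr).
$$

For the lower bound, take $u_i=(e_0+e_i)/\sqrt2$ with $e_0,\dots,e_K$ orthonormal. The vector

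$$
f=e_0-\sum_{i\in E}e_i+\frac{r+1}{K-r}\sum_{i\notin E}e_i
$$

is orthogonal to each $u_i$ with $i\in E$. The squared distance in (1) is therefore at least

$$
\frac{\langle f,\bar u\rangle^2}{\|f\|^2}=\frac{(K+1)(K-r)}{2K^2(r+1)}\ge\frac{K-r}{4Kr}.
$$

*Part 2.* Let $W$ be the walk matrix and $\mathrm{Ch}_t$ the Chebyshev polynomial of degree $t$. Put

$$
Q(x)=\mathrm{Ch}_t\Bigl(\frac{2x}{1-\mu}-1\Bigr)\Big/\mathrm{Ch}_t\Bigl(\frac{1+\mu}{1-\mu}\Bigr).
$$

Then $Q(1)=1$. On $[0,1-\mu]$,

$$
|Q|\le2\Bigl(\frac{1-\sqrt\mu}{1+\sqrt\mu}\Bigr)^t\le\kappa:=2e^{-2t\sqrt\mu}.
$$

Thus $\|Q(W)-\mathbf 1\mathbf 1^\top/K\|_{\rm op}\le\kappa$. For any unit vectors, it follows that

$$
\sum_o\Bigl\|\sum_iQ(W)_{oi}u_i-\bar u\Bigr\|^2\le\kappa^2K .
$$

Some row $o$ therefore has error at most $\kappa$. That row is supported on the ball of radius $t$ about $o$.

*Part 3.* Assign three orthonormal vectors, one to each of the two groups and one to the remaining nodes. Every panel misses one of the groups. Its span is then orthogonal to a direction in which $\bar u$ has component at least $\mu$. ∎

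### G.2 Proof of Proposition 5.2

*Part 1.* Let $B$ be the complement of the single panel. Weights $1/K$ on the panel give $\sigma\le|B|/K$. Give the nodes in $B$ the scores $\mathbf 1\{y\ne J\}$, and give the others score zero. With all nodes honest, Lemma E.1 applies with $\kappa=0$. World 0 is $(|B|/K)$-separated, so the conclusion follows as in Appendix E.6.

*Part 2.* Put $\delta=\alpha/16$ and $\rho=2C_J/(\delta r)$. We show that $\gamma_{\rm fix}\le2\rho$. This suffices, because $\sigma^2\ge1/(8r)$ and $\log n$ is of order $r$.

For each grid point $t\in\{0,\rho,\dots,\lceil1/\rho\rceil\rho\}$, let $\chi_t$ equal 1 up to $t$, equal 0 from $t+\rho$ on, and be linear in between. Jackson's theorem gives a polynomial $Q_t$ of degree at most $r$ within $\delta/2$ of $\chi_t$ on $[0,1]$. Its coefficients are at most $2\cdot6^r$ in absolute value.

For each question, draw $r$ nodes with replacement and use a panel that contains them. In $Q_t$, replace $x^m$ by the product of the first $m$ sampled scores of the correct answer. Given the example, this is an unbiased estimate of $Q_t(R_j)$, bounded by $2(r+1)6^r$. Let $\widehat\Phi_t$ be its average over the questions.

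There are $O(r)$ grid points. For $n\ge C_\alpha^r$ with $C_\alpha\ge32/\alpha$ large enough, Chebyshev's inequality and a union bound give, with probability at least $1-\delta$,

$$
\Bigl|\widehat\Phi_t-\frac1n\sum_j\chi_t(R_j)\Bigr|\le\delta\quad\text{for all grid points }t.\tag{11}
$$

Let $\hat t$ be the least grid point with $\widehat\Phi_t\ge k/n+\delta$, or $+\infty$ if there is none. Keep the answers whose mean query score is at most $\hat t+\rho$. Under (11), $R_{(k)}\le\hat t+\rho$, so the rule is valid by (B1).

On a separated instance, (B4) shows that at least $k+2\delta n$ of the $R_j$ are at most $\theta$, with probability at least $3/4$. Together with (11), this gives $\hat t\le\theta+\rho$. As in (7), every margin above $2\rho$ is resolved. ∎

## H Assumption and claim checklist

1. Scores are frozen and lie in $[0,1]$, and every node answers the query.
2. Validity needs exchangeability and independent hub randomness. It needs no independence between nodes and no low-rank or smoothness condition.
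3. Any calibration question can be assigned to any panel. For i.i.d. data, each panel may instead supply its own questions from the common population.
4. The lower bounds use only i.i.d. instances. They allow adaptive panel choice across questions, but each panel is fixed before its own reports arrive.
5. In the rotating model, the reports of corrupt nodes may depend on the panel. The choice of which nodes are corrupt may not.
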